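\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{assumption}{\textbf{Assumption}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem*{problem*}{\textbf{Problem}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The per-agent update complexity of event-based formation control in networks of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how many control updates one agent can be forced to make in distributed event-based formation control when the number of agents is unrestricted. Each agent holds its local gradient until the sampling error reaches a threshold that combines a fixed fraction of the gradient with a small offset $\eta$. Inter-event time estimates allow order $1/\eta$ updates per unit time. We prove that, if the degree is at most $\Delta$ and the edge lengths stay bounded, there are at most $\exp(O(\sqrt{\ln(1/\eta)}))$ updates, whatever the size of the network. For each $\Delta\ge7$ this order is attained by infinitesimally rigid planar formations whose size grows as $\eta$ decreases. When $\Delta$ and $\ln(1/\eta)/\ln\Delta$ both tend to infinity, the logarithm of the worst-case count is asymptotic to $\sqrt{2\ln\Delta\,\ln(1/\eta)}$. We also show that, without the offset, Zeno behavior occurs arbitrarily close to every infinitesimally rigid target with at least $d+1$ agents in dimension $d=2,3$.
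\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{igid} formation control brings a group of agents to a prescribed shape by regulating some of their mutual distances \cite{oh}. Under the standard gradient law \cite{krick}, an agent measures only its neighbors and needs no common coordinate frame. Its sensing load therefore does not grow with the group. An event-based implementation is meant to keep the actuation load small as well, by changing an input only when a local error reaches a threshold \cite{tabuada,survey}. This raises a basic question: how many updates does an agent make, and can a large network drive that number up?

Sun, Liu, Huang, Yu and Anderson \cite{source} proposed a distributed event-based version of the gradient law that uses no communication. An agent updates when its local gradient has changed by a fixed fraction of its magnitude. They proved local exponential convergence, and excluded Zeno behavior for all agents under a lower bound on the local gradients. Vanishing gradients were rare in their simulations, and they conjectured that infinitesimal rigidity may be the reason \cite[Remark~4]{source}. They also removed the extra assumption by adding a decaying offset to the threshold. This makes the number of events finite on bounded intervals, but gives little information on how large it is.

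The same issue is present throughout decentralized event-triggered control. Relative thresholds on local signals can produce Zeno behavior at zero crossings \cite{fan,comments,borgers}. An offset $\eta$ guarantees an inter-event time of order $\eta$ \cite{donkers}, and hence only a bound of order $1/\eta$ on the event rate. Uniform inter-event times are available when the offset decays slowly compared with the closed loop \cite{seyboth,baloul}, or when the rule is redesigned around timers or dynamic variables tuned to the system \cite{tallapragada,berneburg}. Finer descriptions of event sequences have been obtained for planar systems and for linear loops with a single trigger \cite{postoyan,rajan,gleizer}. We know of no earlier bound for the distributed threshold rule that is independent of the network size and improves on the order $1/\eta$.

In this paper we find the worst-case order. Fix the relative threshold. Let $N^*(\Delta,\eta)$ be the largest number of updates of one agent within unit time, over infinitesimally rigid planar formations of any size with degree at most $\Delta$ and edge lengths at most $2$. The main result, Theorem~\ref{thm:main}, states that $\ln N^*$ is of order $\sqrt{\ln(1/\eta)}$ for every fixed $\Delta\ge7$, and that
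\begin{equation}\label{eq:law}
\ln N^*(\Delta,\eta)\sim\sqrt{2\ln\Delta\,\ln(1/\eta)}
\end{equation}
when $\Delta$ and $\ln(1/\eta)/\ln\Delta$ tend to infinity. For fixed $\Delta\ge7$, the count is thus smaller than every power of $1/\eta$ and larger than every power of $\ln(1/\eta)$.

The upper bound uses neither rigidity nor stability. From the triggering mechanism it needs only that no update occurs before a fixed relative change. A weaker form, still subpolynomial, holds for agents with general uniformly smooth dynamics. The lower bound uses the controller and event function of \cite{source} on an undirected graph, with zero or constant offset. We also show that infinitesimal rigidity does not prevent a local gradient from vanishing in finite time. As a consequence, the upper bound cannot be obtained from a minimum inter-event time.

Section~\ref{sec:pre} describes the system and the problem. Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:lower} constructs the extremal formations and proves \eqref{eq:law}. Section~\ref{sec:zeno} treats Zeno behavior, and Section~\ref{sec:conc} lists what remains open.

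\section{Preliminaries}\label{sec:pre}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean norm and $|I|$ for the length of an interval $I$. The oscillation of a function $y$ on $I$ is $\osc_I y=\sup_{t,t'\in I}\|y(t)-y(t')\|$. The relation $x\asymp x'$ means that $x=O(x')$ and $x'=O(x)$. The base of the natural logarithm is $\mathrm e$.

\subsection{Graphs and rigidity}
Let $\mathcal G=(\mathcal V,\mathcal E)$ be an undirected graph on $n$ agents. The neighbor set $\mathcal N_i$ of agent $i$ has at most $\Delta$ elements, and $\mathcal S_i=\mathcal N_i\cup\{i\}$. Agent $i$ has position $p_i\in\mathbb R^d$, where $d\in\{2,3\}$. Given desired distances $d_{ij}$, put
\[
e_{ij}=\|p_i-p_j\|^2-d_{ij}^2,\qquad V=\frac14\sum_{\{i,j\}\in\mathcal E}e_{ij}^2 .
\]
The local gradient of agent $i$ is
\begin{equation}\label{eq:g}
g_i(p)=\nabla_{p_i}V=\sum_{j\in\mathcal N_i}e_{ij}\,(p_i-p_j).
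\end{equation}
In stacked form $g=R^Te$, where the rigidity matrix $R(p)$ is half the Jacobian of $e$. A \emph{target} is a configuration $p^*$ with $e(p^*)=0$.

For $n\ge d+1$, the framework $(\mathcal G,p^*)$ is \emph{infinitesimally rigid} if $\ker R(p^*)$ consists only of infinitesimal rigid motions \cite{asimow}. Such a framework does not lie in a hyperplane. Moreover, the edges at each vertex span $\mathbb R^d$. Otherwise, moving that vertex alone would be a nonzero infinitesimal rigid motion. All other vertices would then lie in its zero set, which has dimension at most $d-2$, and the framework would lie in a hyperplane.

\subsection{The distributed event-based controller}
Agent $i$ monitors $y_i(t)=g_i(p(t))$ and has event times $0=t_0^i<t_1^i<\cdots$. Its motion is
\begin{equation}\label{eq:sys}
\dot p_i=-\hat y_i,\qquad \hat y_i(t)=y_i(t_h^i)\ \text{ for } t\in[t_h^i,t_{h+1}^i).
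\end{equation}
The next event occurs when the event function
\begin{equation}\label{eq:event}
f_i=\|\hat y_i-y_i\|^2-\sigma_i^2\|y_i\|^2-\eta_i(t)^2
\end{equation}
first reaches zero. Here $\sigma_i\in(0,1)$ is the \emph{threshold} and $\eta_i\ge0$ is the \emph{offset}. Up to notation, the two distributed rules of \cite{source} are the cases $\eta_i\equiv0$ and $\eta_i(t)=\eta_i(0)\mathrm e^{-\theta_it}$. Solutions are considered up to the first accumulation of events, if there is one.

The following definition applies to any continuous signals $y_i$ with held values $\hat y_i$. The initial samples at time $0$ are not counted as events.

\begin{definition}
The \emph{size} of the event at $t_h^i$, $h\ge1$, is $J=\|y_i(t_h^i)-y_i(t_{h-1}^i)\|$. For $\alpha\in(0,1]$, the sampling is \emph{$\alpha$-relative} if every event of every agent satisfies
\begin{equation}\label{eq:rel}
J\ge\alpha\|y_i(t_h^i)\|.
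\end{equation}
\end{definition}

The rule \eqref{eq:event} is $\alpha$-relative with $\alpha=\min_i\sigma_i$, and an event of agent $i$ at time $t$ has size at least $\eta_i(t)$. Condition \eqref{eq:rel} places no limit on how late an agent may update.

\subsection{Problem statement}
\begin{problem*}
Fix $\sigma\in(0,1)$, and let all agents use \eqref{eq:sys}--\eqref{eq:event} with threshold $\sigma$ and constant offset $\eta>0$. Consider all infinitesimally rigid planar targets with degree at most $\Delta$ and any number of agents. Consider all their solutions on intervals $[0,T]$, $T\le1$, for which the desired and actual edge lengths are at most $2$. Determine the supremum $N^*(\Delta,\eta)$ of the number of events of a single agent.
\end{problem*}

\section{Event count analysis: upper bound}\label{sec:upper}

If the agents in $\mathcal S_i$ did not update, $y_i$ would be a polynomial in time and would cause few events. A cluster of events of agent $i$ must therefore be caused by an event in $\mathcal S_i$. Since the latter acts through an integrator, it must be much larger when the cluster is short. We turn this observation into a recursion over event sizes and time scales. The number of agents does not enter it.

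\subsection{Local polynomial approximation}
We isolate the properties of the signals that are needed.

\begin{assumption}\label{ass}
There are $G,\Lambda>0$, an integer $D\ge1$, a number $\omega\ge0$ and a time window $W=[t_-,t_+)$ such that the following holds for every agent $i$.
\begin{enumerate}
\item The signal $y_i$ takes values in $\mathbb R^d$, satisfies $\|y_i\|\le G$ on $[0,t_+)$, and is $\Lambda G$-Lipschitz on $W$.
\item For every interval $I\subset W$ there is a polynomial $P:\mathbb R\to\mathbb R^d$ of degree at most $D$ with
\begin{equation}\label{eq:approx}
\sup_I\|y_i-P\|\le\Lambda|I|\max_{j\in\mathcal S_i}\osc_I\hat y_j+\omega .
\end{equation}
\end{enumerate}
\end{assumption}

\begin{lemma}\label{lem:formation}
Suppose that the desired and actual edge lengths are at most $\bar z$ along a solution of \eqref{eq:g}--\eqref{eq:sys}. Then Assumption~\ref{ass} holds on every window, with $G=\Delta\bar z^3$, $\Lambda=6\Delta\bar z^2$, $D=3$ and $\omega=0$.
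\end{lemma}
\begin{proof}
The set $\Omega$ of configurations with all edge lengths at most $\bar z$ is convex. On $\Omega$ we have $|e_{ij}|\le\bar z^2$, so $\|g_i\|\le G$. For $\|z\|\le\bar z$, the Jacobian of $z\mapsto(\|z\|^2-d_{ij}^2)z$ has norm at most $3\bar z^2$. Hence
\[
\|g_i(p)-g_i(p')\|\le\Lambda\max_{j\in\mathcal S_i}\|p_j-p'_j\|,\qquad p,p'\in\Omega .
\]
All speeds are at most $G$, which gives the Lipschitz bound.

Let $\tilde p$ interpolate $p$ linearly between the endpoints of $I$. It stays in $\Omega$, and its velocity is the mean of $\dot p$ over $I$. Thus $\|p_j-\tilde p_j\|\le|I|\osc_I\hat y_j$ on $I$, and $P=g_i\circ\tilde p$ satisfies \eqref{eq:approx}.
\end{proof}

At any one time scale, a polynomial has a large relative change in only a bounded number of places.

\begin{lemma}\label{lem:poly}
Let $P:\mathbb R\to\mathbb R^d$ have degree at most $D$. In a family of disjoint intervals of equal length, at most $Q=18dD^2/\alpha$ contain points $t,t'$ with
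\begin{equation}\label{eq:change}
P(t)\ne P(t'),\qquad\|P(t)-P(t')\|\ge\frac\alpha4\|P(t')\| .
\end{equation}
\end{lemma}
\begin{proof}
We may assume $P\not\equiv0$. Let $\ell$ be the common length. The components $P_k\not\equiv0$ have at most $dD$ complex roots in total. Suppose that $t'$ is farther than $8D\ell/\alpha$ from all of them and that $|t-t'|\le\ell$. Factoring $P_k$ gives
\[
\Big|\frac{P_k(t)}{P_k(t')}-1\Big|\le\Big(1+\frac{\alpha}{8D}\Big)^D-1<\frac\alpha4 ,
\]
so \eqref{eq:change} fails. Each root is within distance $8D\ell/\alpha$ of at most $16D/\alpha+2\le18D/\alpha$ of the intervals.
\end{proof}

\subsection{A recursion over event sizes and time scales}
In this subsection the sampling is $\alpha$-relative, $0<\eta\le G$, and Assumption~\ref{ass} holds with
\begin{equation}\label{eq:window}
|W|\le\frac{\alpha}{40\Lambda},\qquad\omega\le\frac{\eta}{40}.
\end{equation}
Define
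\begin{equation}\label{eq:constants}
\begin{gathered}
A=2Q(\Delta+1)=\frac{36dD^2(\Delta+1)}{\alpha},\\
a=\log_2A,\qquad l=1+\lceil\log_2(G/\eta)\rceil .
\end{gathered}
\end{equation}

For $b\ge1$, divide $W$ into $2^{b-1}$ equal half-open intervals, called the intervals of \emph{generation} $b$. For an integer $\lambda$, a \emph{$\lambda$-event} is an event of size at least $2^{1-\lambda}G$. Let $M(\lambda,b)$ be the maximum, over all agents, of the number of intervals of generation $b$ that contain a $\lambda$-event of that agent. No event has size greater than $2G$, so
\begin{equation}\label{eq:trivial}
M(\lambda,b)\le2^{b-1},\qquad M(\lambda,b)=0\ \text{ if }\lambda<0 .
\end{equation}

\begin{lemma}\label{lem:rec}
For $\lambda\le l$ and $b\ge1$,
\begin{equation}\label{eq:rec}
M(\lambda,b)\le Ab+A\sum_{b'=1}^{b-1}(b-b')\,M(\lambda-b',b').
\end{equation}
\end{lemma}
\begin{proof}
Fix an agent $i$ and put $r=2^{1-\lambda}G$. Since $\lambda\le l$, we have $r>\eta/2$. Call an interval of generation $b$ \emph{quiet} if all events of agents of $\mathcal S_i$ in it have size less than $2^br$. Both halves of a quiet interval are quiet. The number $X_b$ of non-quiet intervals of generation $b$ satisfies
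\begin{equation}\label{eq:nonquiet}
X_b\le(\Delta+1)M(\lambda-b,b).
\end{equation}

Let $I$ be a quiet interval of generation $b$, and let $j\in\mathcal S_i$. By \eqref{eq:rel}, the held values just before and just after an event of size $J$ have norm at most $2J/\alpha$. Either $\hat y_j$ is constant on $I$, or each of its values on $I$ is held just before or just after an event in $I$. In both cases $\osc_I\hat y_j\le2^{b+2}r/\alpha$. By \eqref{eq:approx} and \eqref{eq:window} there is a polynomial $P$ with
\[
\sup_I\|y_i-P\|\le\frac{\alpha2^{1-b}}{40}\cdot\frac{2^{b+2}r}{\alpha}+\frac r{20}=\frac r4 .
\]

Call an interval \emph{crowded} if it contains at least two $\lambda$-events of agent $i$. In a crowded subinterval of $I$, let $t'$ be the later of two such events, and let $J\ge r$ be its size. The event of agent $i$ immediately preceding $t'$ occurs at a time $t$ in the same subinterval. Then
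\begin{align*}
\|P(t)-P(t')\|&\ge J-r/2\ge J/2,\\
\|P(t')\|&\le J/\alpha+r/4\le2J/\alpha .
\end{align*}
Thus \eqref{eq:change} holds. By Lemma~\ref{lem:poly}, $I$ contains at most $Q$ crowded intervals of each generation.

A maximal quiet interval is either $W$ or one half of a non-quiet interval. The number of crowded intervals of generation $b$ is therefore at most
\begin{equation}\label{eq:crowded}
X_b+Q\Big(1+2\sum_{b'<b}X_{b'}\Big)\le Q+2Q\sum_{b'\le b}X_{b'} .
\end{equation}
Let $Y_b$ count the intervals of generation $b$ that contain a $\lambda$-event of agent $i$. Then $Y_1\le1$. Only a crowded interval can have such an event in both halves, so $Y_{b+1}-Y_b$ is bounded by \eqref{eq:crowded}. Summation yields
\[
Y_b\le1+Q(b-1)+2Q\sum_{b'<b}(b-b')X_{b'} .
\]
Insert \eqref{eq:nonquiet} and take the maximum over $i$.
\end{proof}

\begin{lemma}\label{lem:solve}
Let $K=1+\lceil\sqrt{2l/a}\,\rceil$. Then $M(l,l)\le l\,(21a^2A)^K$.
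\end{lemma}
\begin{proof}
A \emph{chain} of length $k$, where $0\le k\le K$, is a sequence of integers $l=b_0>b_1>\dots>b_k\ge1$ such that
\[
b_s>(K-s)a\quad(1\le s\le k),\qquad b_1+\dots+b_k\le l .
\]
There is no chain of length $K$, because $aK(K-1)/2\ge l$. To a chain of length $k$ attach the term
\[
A^k\prod_{s=1}^k(b_{s-1}-b_s)\cdot M(l-b_1-\dots-b_k,\;b_k).
\]
The term of the chain of length zero is $M(l,l)$.

Apply \eqref{eq:rec} to the last factor of a term. Each nonzero summand with $b'>(K-k-1)a$ produces the term of a chain of length $k+1$. By \eqref{eq:trivial}, the rest of the right side of \eqref{eq:rec} is at most
\[
Ab_k\Big(1+\sum_{1\le b'\le(K-k-1)a}2^{b'-1}\Big)\le b_kA^{K-k}.
\]
Repeating this expansion until no chains remain gives
\begin{equation}\label{eq:chains}
M(l,l)\le A^K\sum_{k=0}^{K-1}\ \sum_{\substack{\text{chains of}\\ \text{length }k}}b_k\prod_{s=1}^k(b_{s-1}-b_s).
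\end{equation}

For $k\ge1$, put $x_s=b_s-b_{s+1}$ for $1\le s<k$, and $x_k=b_k$. These positive integers determine the chain, and $\sum_ssx_s=b_1+\dots+b_k\le l$. Also $b_0-b_1\le l$. For $\zeta>0$,
\[
\sum_{x\ge1}x\,\mathrm e^{-\zeta x}=\frac1{4\sinh^2(\zeta/2)}\le\frac1{\zeta^{2}} .
\]
Hence, for every $q>0$, the inner sum in \eqref{eq:chains} is at most
\[
l\,\mathrm e^{ql}\prod_{s=1}^k\sum_{x\ge1}x\,\mathrm e^{-qsx}\le\frac{l\,\mathrm e^{ql}}{q^{2k}(k!)^2}.
\]
This bound also holds for $k=0$. Take $q=K/l$, so that $1/q\le aK$. Since $a\ge1$,
\[
M(l,l)\le l\,(\mathrm eA)^K\Big(\sum_{k<K}\frac{(aK)^k}{k!}\Big)^2\le l\,(\mathrm e^3a^2A)^K ,
\]
and $\mathrm e^3<21$.
\end{proof}

These lemmas give the main result of this section.

\begin{theorem}\label{thm:upper}
Suppose that the sampling is $\alpha$-relative, that $|\mathcal S_i|\le\Delta+1$ for all $i$, and that $0<\eta\le G$. Let Assumption~\ref{ass} hold with \eqref{eq:window}. Then each agent has at most
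\begin{equation}\label{eq:bound}
\mathcal B(\eta)=l\,(21a^2A)^{2+\sqrt{2l/a}}
\end{equation}
events of size at least $\eta$ in $W$, where $A,a,l$ are given by \eqref{eq:constants}.
\end{theorem}
\begin{proof}
An event of size at least $\eta$ is an $l$-event. By the Lipschitz bound, two $l$-events of one agent in $W$ are at least $2^{1-l}/\Lambda$ apart. This exceeds the length of an interval of generation $l$. The count is therefore at most $M(l,l)$, and Lemma~\ref{lem:solve} applies.
\end{proof}

\begin{remark}
Subdividing an interval until a polynomial fits is a classical device of nonlinear approximation \cite{devore}. The estimate of \eqref{eq:chains} is the usual generating function bound for integer partitions \cite{andrews}. The step specific to event-triggered networks is Lemma~\ref{lem:rec}. There, condition \eqref{eq:rel} makes any number of small events harmless, because an agent with small events also has small inputs.
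\end{remark}

\subsection{Consequences for formations and other networks}

\begin{theorem}\label{thm:formation}
Consider \eqref{eq:g}--\eqref{eq:sys} on any graph of degree at most $\Delta$, with any $\alpha$-relative sampling. Suppose that the desired and actual edge lengths are at most $\bar z$ on $[0,T)$. For $0<\eta\le\Delta\bar z^3$, each agent has at most
\begin{equation}\label{eq:formationbound}
\big\lceil240\Delta\bar z^2T/\alpha\big\rceil\,\mathcal B(\eta)
\end{equation}
events of size at least $\eta$ in $[0,T)$, where $D=3$ and $G=\Delta\bar z^3$. If agent $i$ uses \eqref{eq:event} with $\eta_i\ge\eta$ on $[0,T)$, this bounds the number of all its events in $[0,T)$.
\end{theorem}
\begin{proof}
Divide $[0,T)$ into windows satisfying \eqref{eq:window}, and apply Lemma~\ref{lem:formation} and Theorem~\ref{thm:upper}.
\end{proof}

Only the offset of agent $i$ itself appears in this statement. For the modified event function of \cite{source}, the bound on the edge lengths is automatic.

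\begin{corollary}\label{cor:exp}
Let $\eta_j(t)=\eta_j(0)\mathrm e^{-\theta_jt}$ in \eqref{eq:event}, with arbitrary $\eta_j(0),\theta_j>0$. Put
\[
E=V(p(0))+\sum_j\frac{\eta_j(0)^2}{4\theta_j},\qquad\bar z^2=\max_{\mathcal E} d_{jk}^2+2\sqrt E .
\]
For every graph and initial condition the solution exists for all $t\ge0$, and agent $i$ has at most $\exp(C(1+\sqrt T))$ events in $[0,T)$. The constant $C$ depends only on $\Delta$, $\min_j\sigma_j$, $\bar z$, $\eta_i(0)$ and $\theta_i$.
\end{corollary}
\begin{proof}
As in \cite{source}, the inequalities $f_j\le0$ give
\[
\dot V=-\sum_jy_j^T\hat y_j\le\frac12\sum_j\big(\eta_j^2-(1-\sigma_j^2)\|y_j\|^2\big).
\]
So $V\le E$, and the edge lengths stay at most $\bar z$. The signals are then Lipschitz, and the positive offsets prevent accumulation of events. Apply Theorem~\ref{thm:formation} with $\eta=\min\{G,\eta_i(T)\}$, for which $l=O(1+T)$.
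\end{proof}

The term $\omega$ in Assumption~\ref{ass} lets us go beyond single integrators and polynomial laws.

\begin{corollary}\label{cor:smooth}
Consider agents $\dot x_i=F_i(x_i,\hat y_i)$ of a fixed state dimension, with outputs $y_i=g_i((x_j)_{j\in\mathcal S_i})\in\mathbb R^d$, $|\mathcal S_i|\le\Delta+1$, and $\alpha$-relative sampling. Let $D\ge1$, and suppose that $F_i$, $g_i$ and their derivatives up to order $D$ are bounded by a common constant. For $0<\eta<1$, each agent has at most
\[
C(1+T)\,\eta^{-1/D}\exp\big(C\sqrt{\ln(1/\eta)}\big)
\]
events of size at least $\eta$ in $[0,T)$, with $C$ independent of $n$, $T$ and $\eta$. If such bounds hold for every $D$, the count is at most $(1+T)\eta^{-o(1)}$ as $\eta\to0$.
\end{corollary}
\begin{proof}
Let $|I|\le1$, and freeze all held values at the start of $I$. By Gronwall's inequality, this changes $x_j$ on $I$ by $O(|I|\osc_I\hat y_j)$. The output of the frozen system has a bounded $D$th time derivative, so it is within $O(|I|^D)$ of a Taylor polynomial of degree less than $D$. Thus Assumption~\ref{ass} and \eqref{eq:window} hold on windows of length $c\eta^{1/D}$, for a small constant $c$. Apply Theorem~\ref{thm:upper} to each window.
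\end{proof}

\section{Event count analysis: lower bound}\label{sec:lower}

We now build a formation that multiplies event frequencies. Most of its activity takes place on a tree. Each event of an agent is caused by a pair of its children, and $m$ pairs take turns. The agent then updates $m$ times as often as each child. As in flatness-based motion planning \cite{fliess}, we prescribe the motion of the root and work backward to the initial condition that produces it.

Fix $\sigma\in(0,1)$ and integers $m\ge2$, $K\ge1$. Two small constants $c_1,c_2\in(0,1/4]$, depending only on $\sigma$, will be chosen below. Throughout the construction, the constants implied by $O(\cdot)$ and $\asymp$ depend only on $\sigma$, and not on $c_1,c_2,m,K$. Define the time scales
\begin{equation}\label{eq:scales}
\tau=\frac{c_1}{m},\quad w=c_2\tau,\quad s_k=w\,m^{k-K},\quad\epsilon=s_0 .
\end{equation}
For $\mu\in(0,\epsilon]$, define the amplitudes
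\begin{equation}\label{eq:amplitudes}
\rho_K=\tau\mu,\qquad\rho_k=\frac{s_k\rho_{k+1}}{B},\qquad B=\frac{12}{\sigma(1-\sigma)} ,
\end{equation}
where $0\le k<K$. Note that $\rho_k\le\tau\rho_{k+1}$ and $\epsilon\rho_{k+1}\le B\rho_k$. All agents use \eqref{eq:event} with threshold $\sigma$ and a constant offset $\eta_0\in[0,\sigma\rho_0/4]$.

\subsection{The target formation}
Take a rooted tree in which every agent of depth $k<K$ has $2m$ children, grouped in $m$ pairs. Each agent of depth $K$ has one child, called a \emph{driver}, and each driver has one child, called a \emph{leaf}. Give the root the sign $\varsigma_i=+1$, and give the two members of each pair the signs $+1$ and $-1$. Place the agents of depth $k$ at distinct points $(x_i^*,0)$ with $x_i^*\in[k,k+\epsilon]$.

Join every tree agent $i$ to two new agents at $(x_i^*,\pm r_i)$, called its \emph{anchors}. Choose $r_i\in[1,1+\epsilon]$ so that no three upper anchors are collinear. Order the upper anchors by abscissa and join each one to the next two. Do the same for the lower anchors. Finally, join one leaf also to the two anchors of another leaf. Despite their name, the anchors obey \eqref{eq:sys}--\eqref{eq:event} like all other agents.

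\begin{lemma}\label{lem:rigid}
This target is infinitesimally rigid. Its degree is at most $2m+3$, and its edges have length at most $1+O(\epsilon)$.
\end{lemma}
\begin{proof}
The bounds on degrees and lengths follow from the construction. The upper anchors form a strip of nondegenerate triangles, which is infinitesimally rigid, and so do the lower anchors.

Take an infinitesimal flex, and subtract a rigid motion so that the upper anchors are at rest. The special leaf is tied to them by two independent edges, so it is at rest. The vertical edges force every tree agent to have zero vertical velocity. The tree edges force all their horizontal velocities to be equal, hence zero. The lower vertical edges then allow the lower strip only a horizontal translation, which the extra edge of the special leaf excludes.
\end{proof}

All motions below are symmetric about the horizontal axis. The tree agents stay on the axis and their gradients are horizontal, so we treat $y_i$ as a scalar for them. A tree edge contributes $\phi(x_i-x_j)$ to $y_i$, where $\phi(z)=(z^2-d_{ij}^2)z$. All displacements from the target will be $O(\mu)$. Consequently
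\begin{equation}\label{eq:stiff}
\phi'(x_i-x_j)=2+O(\epsilon)\ge1
\end{equation}
on every tree edge, once $c_1$ is small.

\subsection{Held values and initial positions}
For each depth $k\le K$ we define a sequence $v_0^k,v_1^k,\dots$, starting from $v_0^k=\rho_k$. Given $v_h^k\ge\rho_k/4$, consider the convex quadratic
\begin{equation}\label{eq:quadratic}
v\mapsto(v-v_h^k)^2-\sigma^2v^2-\eta_0^2 .
\end{equation}
It is positive at $0$ and negative at $v_h^k$. It therefore has two positive roots, one on each side of $v_h^k$. Let $v_{h+1}^k$ be the larger root if $v_h^k\le\rho_k$, and the smaller root otherwise.

Each root satisfies $\sigma v\le|v-v_h^k|\le\sigma v+\eta_0$. By induction,
\begin{equation}\label{eq:values}
\frac{\rho_k}4\le v_h^k\le\frac{2\rho_k}{1-\sigma},\qquad|v_{h+1}^k-v_h^k|\ge\frac{\sigma\rho_k}4 .
\end{equation}
Both roots are at distance at least $\sigma v_h^k/(1+\sigma)\ge\sigma\rho_k/8$ from $v_h^k$. An agent that holds $\varsigma_iv_h^k$ has its next event when $\varsigma_iy_i$ first reaches one of these roots.

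To define the initial positions, shift all upper anchors up by $\mu$ and all lower anchors down by $\mu$. Leave the root at its target position. Going down the tree, for each agent $i$ of depth $k\le K$ we displace one child horizontally by at most $2\rho_k$, so that
\begin{equation}\label{eq:initial}
y_i(0)=\varsigma_i\rho_k .
\end{equation}
The other children are not displaced. To see that this is possible, first leave all children of $i$ in place. Then $y_i(0)=0$ if $k=0$. If $k\ge1$, agent $i$ and its parent are displaced by at most $2\rho_{k-1}$, so
\[
|y_i(0)|=O(m\rho_{k-1})=O(c_1\rho_k)\le\rho_k
\]
for small $c_1$. By \eqref{eq:stiff} and the intermediate value theorem, the required displacement exists. This fixes all initial positions except those of the leaves.

A \emph{plan} assigns to each agent a piecewise constant function $u_i$ on $[0,\tau]$, and lets it move by $\dot p_i=-u_i$, subject to the following rules.
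\begin{itemize}
\item An agent of depth $k\le K$ runs through the values $\varsigma_iv_0^k,\varsigma_iv_1^k,\dots$, switching at times still to be chosen.
\item A driver has a constant value, still to be chosen, with $|u_i|\le3\mu/(1-\sigma)$.
\item A leaf or an anchor has the constant value $g_i(p(0))$.
\end{itemize}
We write $y_i=g_i(p)$ along the planned motion. For an agent of depth at most $K$, this signal does not involve the leaves or their anchors.

\begin{lemma}\label{lem:drift}
If $c_1$ is small enough, then in every plan each agent $i$ of depth $k\le K$ satisfies, between switching times,
\begin{equation}\label{eq:drift}
\Big|\dot y_i-2\sum_{j\text{ child of }i}u_j\Big|<\frac{\sigma\rho_k}{8\tau}.
\end{equation}
\end{lemma}
\begin{proof}
A tree edge contributes $\phi'(x_i-x_j)(u_j-u_i)$ to $\dot y_i$. The terms containing $u_i$ or the value of the parent sum to $O(m\rho_k)$. For a child $j$, replacing $\phi'$ by $2$ causes an error $O(\epsilon|u_j|)=O(\rho_k)$. Here we use $\epsilon\rho_{k+1}\le B\rho_k$ if $k<K$, and $\epsilon\mu\le\rho_K$ if $k=K$.

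The two anchors of $i$ contribute $2e\chi$ to $y_i$, where $e$ is the common error of their edges to $i$ and $\chi$ is the abscissa of $i$ minus theirs. Edges between anchors have zero error at time $0$. The anchors therefore move with speed $O(\mu)$ and with horizontal velocity $e(0)\chi(0)$. It follows that $\chi$ and $\dot\chi$ are $O(\rho_k)$, while $e$ and $\dot e$ are $O(1)$. The derivative of $2e\chi$ is thus $O(\rho_k)$.

The left side of \eqref{eq:drift} is therefore $O(m\rho_k)=O(c_1\rho_k/\tau)$.
\end{proof}

\subsection{Triggering times}
Call a plan \emph{correct} for agent $i$ if sampling the planned signal $y_i$ by the rule \eqref{eq:event} gives exactly $\hat y_i=u_i$ on $[0,\tau]$. A plan that is correct for all agents is the solution of \eqref{eq:sys}--\eqref{eq:event} from its initial positions.

\begin{lemma}\label{lem:plan}
For small $c_1,c_2$ there is a plan, correct for all agents, in which the root switches $m^K$ times.
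\end{lemma}
\begin{proof}
We choose the switching times from the root downward and maintain the following property. An agent of depth $k\le K$ has $m^{K-k}$ switching times $t_h$, and
\begin{equation}\label{eq:grid}
t_h\in(T_h-s_k/2,\;T_h],
\end{equation}
where $T_1,T_2,\dots$ is an arithmetic progression in $(\tau-w,\tau]$ with step $s_k$, depending on the agent. We put $t_0=0$. For the root take $t_h=T_h=\tau-w+hs_0$.

\emph{Agents of depth $k<K$.} Suppose that the times of agent $i$ and of its parent, if any, are fixed. We choose the times of its children so that the plan is correct for $i$.

When the two members of a pair have switched equally often, their values cancel. If one member switches at time $t_h-x$ and the other at time $t_h$, the sum of their values forms a pulse on $[t_h-x,t_h)$. By \eqref{eq:values} its height is at least $\sigma\rho_{k+1}/4$ in absolute value. Its sign is decided by which member switches first. We assign the $h$th pulse to the pair numbered $h$ modulo $m$, and allow $x\in[0,s_k/2]$. By \eqref{eq:grid}, this pulse starts after $t_{h-1}$.

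Assume inductively that $y_i(t_{h-1})=\varsigma_iv_{h-1}^k$. For $h=1$ this is \eqref{eq:initial}. Choose the sign of the pulse to be that of $\varsigma_i(v_h^k-v_{h-1}^k)$. For $x=0$, \eqref{eq:drift} shows that $y_i$ changes by less than $\sigma\rho_k/8$ on $[t_{h-1},t_h]$, so it falls short of $\varsigma_iv_h^k$. For $x=s_k/2$, the pulse contributes a change of at least
\[
2\cdot\frac{\sigma\rho_{k+1}}4\cdot\frac{s_k}2=\frac{3\rho_k}{1-\sigma}>|v_h^k-v_{h-1}^k|+\frac{\sigma\rho_k}8 ,
\]
so $y_i(t_h)$ lies beyond $\varsigma_iv_h^k$. By continuity, some $x\in(0,s_k/2)$ gives $y_i(t_h)=\varsigma_iv_h^k$.

Between $t_{h-1}$ and the start of the pulse, $\varsigma_iy_i$ stays at distance less than $\sigma\rho_k/8$ from $v_{h-1}^k$, so no event occurs. During the pulse $y_i$ moves strictly monotonically toward $\varsigma_iv_h^k$, because $\sigma\rho_{k+1}/2\ge6\rho_k/\tau$ exceeds the error in \eqref{eq:drift}. The event therefore occurs exactly at $t_h$. After the last pulse, \eqref{eq:drift} excludes further events. The plan is thus correct for $i$.

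Each child takes part in every $m$th pulse. Its switching time in the $h$th pulse lies in $(T_h-s_k,T_h]$. Since $s_k\le s_{k+1}/2$, property \eqref{eq:grid} holds at depth $k+1$. Later choices do not alter the planned motion of $i$ or of its neighbors.

\emph{Agents of depth $K$.} Such an agent $i$ has one switching time $t_1\in(\tau-2w,\tau]$, and $t_1\ge\tau/2$. Give its driver the value
\[
u=\vartheta\,\frac{\varsigma_i(v_1^K-v_0^K)}{2t_1},\qquad\vartheta\in[1/2,3/2].
\]
By \eqref{eq:values}, $\sigma\mu/16\le|u|\le3\mu/(1-\sigma)$. By \eqref{eq:drift}, $y_i$ is strictly monotone. The value $y_i(t_1)$ falls short of $\varsigma_iv_1^K$ for $\vartheta=1/2$ and lies beyond it for $\vartheta=3/2$. Choose $\vartheta$ to obtain equality. On $[t_1,\tau]$ the signal changes by $O(\mu w)=O(c_2\rho_K)$. This is less than $\sigma\rho_K/8$ for small $c_2$, so there is no second event.

\emph{Drivers, leaves and anchors.} With its leaf in place, a driver has initial gradient $O(\rho_K)=O(\tau\mu)$. By \eqref{eq:stiff}, a displacement $O(\mu)$ of the leaf makes this gradient exactly $u$. The edge between them then contributes $u+O(\tau\mu)$ to the gradient of the driver, and the opposite amount to that of the leaf. Edges from a leaf to anchors have error $O(\mu)$ and horizontal extent $O(\epsilon)$. The initial gradient of the leaf is therefore $-u+O(\tau\mu)$.

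At time $0$, each edge from an anchor to the axis has error $2\mu+O(\epsilon\mu)$ and is nearly vertical. The other edges of an anchor have zero error. Hence, for small $c_1$, every driver, leaf and anchor has $\|y_i(0)\|\asymp\mu$.

These agents have degree at most $6$, and all planned speeds are $O(\mu)$. Their signals change by only $O(\tau\mu)$ on $[0,\tau]$. For small $c_1$ they have no event, so the plan is correct for them as well.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\sigma\in(0,1)$ there is an integer $K_0$ with the following property. Let $m\ge2$ and $K\ge1$ be integers, and let
\[
0\le\eta_0\le\eta\le m^{-(K+K_0)^2/2}.
\]
Then there are an infinitesimally rigid planar target of degree at most $2m+3$ and a solution of \eqref{eq:sys}--\eqref{eq:event} on an interval $[0,\tau]$, $\tau\le1$, with common threshold $\sigma$ and constant offset $\eta_0$, in which one agent has $m^K$ events of size at least $\eta$. The desired and actual edge lengths are at most $2$.
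\end{theorem}
\begin{proof}
Take $\mu=\epsilon$. By \eqref{eq:scales} and \eqref{eq:amplitudes},
\[
\frac{\sigma\rho_0}4=\frac\sigma4\,c_1(c_1c_2)^{K+1}B^{-K}\,m^{-(K^2+5K+4)/2}.
\]
Since $m\ge2$, the factor in front of the power of $m$ is at least $m^{-C(K+1)}$, with $C$ depending only on $\sigma$. Hence $\sigma\rho_0/4\ge m^{-(K+K_0)^2/2}$ for a suitable $K_0$. The offset $\eta_0$ is then admissible in the construction, and by \eqref{eq:values} every event of the root has size at least $\eta$. Lemmas~\ref{lem:rigid} and~\ref{lem:plan} complete the proof.
\end{proof}

\begin{remark}
No local gradient vanishes along this solution, so the mechanism differs from the zero crossings behind Zeno behavior. It also persists near the target. With $\eta_0=0$ and $\mu\to0$, the same $m^K$ events occur from initial conditions arbitrarily close to the same target.
\end{remark}

\subsection{The worst-case number of updates}
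The two bounds together solve the problem of Section~\ref{sec:pre}.

\begin{theorem}\label{thm:main}
Fix $\sigma\in(0,1)$ and write $L=\ln(1/\eta)$.
\begin{itemize}
\item For each $\Delta\ge7$ there are $c,C>0$ such that, for all sufficiently small $\eta$,
\[
\exp(c\sqrt L)\le N^*(\Delta,\eta)\le\exp(C\sqrt L).
\]
\item If $\Delta\to\infty$ and $L/\ln\Delta\to\infty$, then
\[
\frac{\ln N^*(\Delta,\eta)}{\sqrt{2L\ln\Delta}}\longrightarrow1 .
\]
\end{itemize}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:formation} with $\bar z=2$ and $\alpha=\sigma$, allowing one more event at the final time. Then $\ln A=\ln\Delta+O(1)$ and $l\ln2=L+O(\ln\Delta)$. By \eqref{eq:bound} and \eqref{eq:formationbound},
\begin{align*}
\ln N^*\le{}&\Big(1+\frac{\ln(21a^2)}{\ln A}\Big)\sqrt{2\,(l\ln2)\ln A}\\
&+O(\ln\Delta+\ln L).
\end{align*}
This gives both upper bounds.

For the lower bounds, use Theorem~\ref{thm:lower} with $\eta_0=\eta$, $m=\lfloor(\Delta-3)/2\rfloor$ and $K=\lfloor\sqrt{2L/\ln m}\rfloor-K_0$. In both regimes $K\ge1$ eventually, and
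\[
\ln N^*\ge K\ln m\ge\sqrt{2L\ln m}-(K_0+1)\ln m .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} is asymptotic, and the explicit bound \eqref{eq:bound} improves on $G/\eta$ only when that ratio is very large. The extremal formations grow as $\eta$ decreases, contain very short edges, and are not minimally rigid. We do not claim that the bound is attained by one fixed formation, or that the dependence on $T$ in Corollary~\ref{cor:exp} is optimal.
\end{remark}

\section{Zeno behavior near rigid targets}\label{sec:zeno}

It is known that a local signal reaching zero causes Zeno behavior under a purely relative threshold \cite{comments,source}. We show that infinitesimal rigidity never rules this out. Some restriction on the event size, or a positive offset, is therefore needed in Theorem~\ref{thm:formation}.

\begin{theorem}\label{thm:zeno}
Let $(\mathcal G,p^*)$ be an infinitesimally rigid target in $\mathbb R^d$, with $d\in\{2,3\}$ and $n\ge d+1$. Use \eqref{eq:event} with any thresholds in $(0,1)$ and zero offsets. For every agent $i$, there are initial conditions arbitrarily close to $p^*$, with all local gradients nonzero, from which agent $i$ has infinitely many events in finite time.
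\end{theorem}
\begin{proof}
We first find $q$ arbitrarily close to $p^*$ with
\begin{equation}\label{eq:q}
\begin{gathered}
g_i(q)=0,\qquad g_j(q)\ne0\quad(j\ne i),\\
\nu:=-\frac{\partial g_i}{\partial p}(q)\,g(q)\ne0 .
\end{gathered}
\end{equation}
The Jacobian of $g$ at $p^*$ is $H=2R(p^*)^TR(p^*)$. With $z_j=p_j^*-p_i^*$, its blocks in row $i$ are $H_{ij}=-2z_jz_j^T$ for $j\in\mathcal N_i$, and $H_{ii}=2\sum_{j\in\mathcal N_i}z_jz_j^T$. The block $H_{ii}$ is invertible because the edges at $i$ span $\mathbb R^d$.

Let $\mathcal W=\{\psi\in\operatorname{Im}H:\psi_i=0\}$. For distinct $j,k\ne i$, let $\psi^{jk}$ have the blocks $z_j-z_k$ at $j$, $z_k-z_j$ at $k$, and zero elsewhere. It is orthogonal to all rigid motions, so it lies in $\mathcal W$ by infinitesimal rigidity. The agents other than $i$ do not all coincide. Hence none of the maps $\psi\mapsto\psi_j$, $j\ne i$, vanishes identically on $\mathcal W$.

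Now choose $j,k\in\mathcal N_i$ with $z_j,z_k$ independent. Then
\[
(H\psi^{jk})_i=-2\big[z_j^T(z_j-z_k)\big]z_j-2\big[z_k^T(z_k-z_j)\big]z_k .
\]
The two brackets sum to $\|z_j-z_k\|^2>0$, so this vector is nonzero. A real vector space is not a finite union of proper subspaces. There is therefore $\psi=Hv\in\mathcal W$ with $(H\psi)_i\ne0$ and $\psi_j\ne0$ for all $j\ne i$.

Take $p^*+\lambda v$ and correct its $i$th block by $O(\lambda^2)$, using the implicit function theorem, so that $g_i$ vanishes. The resulting point $q$ has $g(q)=\lambda\psi+O(\lambda^2)$ and $\nu=-\lambda(H\psi)_i+O(\lambda^2)$. Fix a small $\lambda\neq0$ for which \eqref{eq:q} holds and $\partial g_i/\partial p_i$ is invertible at $q$.

For small $s>0$ and $\xi\perp\nu$ with $\|\xi\|\le1$, change only the $i$th block of $q$ so that $y_i(0)=s(\xi-\nu)$. The change is $O(s)$ and is continuous in $\xi$. As long as the solution exists within $[0,2s]$, we have $p=q+O(s)$. Hence no agent $j\ne i$ has an event, and $\hat y_i=O(s)$. Uniformly in $\xi$, it follows that
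\begin{equation}\label{eq:line}
\dot y_i=\nu+O(s),\qquad y_i(t)=s\xi+(t-s)\nu+O(s^2).
\end{equation}
The inequality $f_i\le0$ gives $\|y_i\|\ge\|\hat y_i\|/(1+\sigma_i)$. So $y_i$ cannot vanish after finitely many events.

Suppose that none of these solutions has infinitely many events in finite time. Then all of them exist on $[0,2s]$, with $y_i\ne0$. Just before an event, $\delta=y_i-\hat y_i$ satisfies $\|\delta\|=\sigma_i\|y_i\|$, and so
\[
\tfrac12\dot f_i=(\delta-\sigma_i^2y_i)^T\dot y_i\ge\delta^T\dot y_i-\sigma_i\|\delta\|\,\|\dot y_i\| .
\]
By \eqref{eq:line} the angle between $\delta$ and $\dot y_i$ is $O(s)$, so the right side is positive for small $s$. Every event is thus a transversal crossing, and $y_i(t)$ is continuous in $(\xi,t)$.

The affine map $(\xi,t)\mapsto\zeta=s\xi+(t-s)\nu$ is injective. Its image contains the ball of radius $s\min\{1,\|\nu\|\}$ about the origin. By \eqref{eq:line}, for small $s$ the continuous map $\zeta\mapsto\zeta-y_i$ sends this ball into itself. Brouwer's theorem gives a point where $y_i=0$, a contradiction.
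\end{proof}

\begin{remark}
With a constant offset $\eta$ and $p(0)=q$, the first event of agent $i$ occurs after a time $O(\eta)$. A minimum inter-event time can therefore never give a count better than order $1/\eta$. Theorem~\ref{thm:zeno} also settles negatively the strong reading of the conjecture in \cite[Remark~4]{source}, namely that rigidity keeps the local gradients away from zero. It does not decide whether the Zeno initial conditions have measure zero.
\end{remark}

\section{Conclusions}\label{sec:conc}
We have determined the worst-case number of updates of one agent under the distributed event-based gradient law, over networks of arbitrary size with bounded degree and bounded edge lengths. For each degree bound $\Delta\ge7$, it is $\exp(\Theta(\sqrt{\ln(1/\eta)}))$ in the plane. For large degree its logarithm has the exact leading term \eqref{eq:law}. The upper bound holds for every relative triggering rule, and extends in subpolynomial form to uniformly smooth nonlinear agents. Three questions remain open: the exact constant for a fixed degree, the worst case among minimally rigid formations, and whether the rule without an offset is Zeno-free from almost every initial condition.

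\end{document}
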